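\documentclass[10pt]{article}
\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amssymb,amsthm}

\newtheorem{assumption}{Assumption}[section]
\newtheorem{definition}{Definition}[section]
\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}{Lemma}
\newtheorem{remark}{Remark}

\newcommand{\norm}[1]{\lVert#1\rVert}
\newcommand{\bO}{\mathcal{O}}
\newcommand{\tO}{\tilde{\mathcal{O}}}
\newcommand{\PP}{\mathbb{P}}
\newcommand{\Ev}{\mathcal{E}}
\newcommand{\bx}{\mathbf{x}}
\newcommand{\by}{\mathbf{y}}
\newcommand{\bu}{\mathbf{u}}
\newcommand{\be}{\mathbf{e}}
\newcommand{\uI}{\underline{I}}
\newcommand{\oI}{\bar{I}}
\DeclareMathOperator{\col}{col}
\DeclareMathOperator{\tr}{tr}
\DeclareMathOperator{\Han}{Han}
\DeclareMathOperator{\err}{err}

\title{\bf A Generic Error Floor for Subspace Identification\\ by Unweighted SVD and Shift Invariance}
\author{Claude}
\date{Autonomous unpublished manuscript}

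\begin{document}
\maketitle

\begin{abstract}
Error bounds of order $1/\sqrt N$, up to logarithms, are known for the subspace method that fits a bank of ARX models (PARSIM), truncates an unweighted singular value decomposition and extracts the system matrices by shift invariance. These bounds stop improving once the input is stronger than the noise. We show that the method itself has this limitation. We consider non-explosive systems that are observable and controllable from the input, with Gaussian innovations, a stable predictor, a fixed future horizon and a logarithmic past horizon. Unless the Kalman gain equals one explicit matrix $K_\star$, the error in $(A,B,C)$ is at least of order $1/\sqrt N$ in probability for all large $N$, uniformly over persistently exciting open-loop inputs of arbitrarily large power. At $K_\star$ there is no floor of this order. For a simple real pole we find the exact asymptotic constant. The lower bound extends to an ARX model followed by the Ho-Kalman algorithm. In contrast, the data-dependent weighting of the original PARSIM gives error $\bO(\nu\log N/\sqrt N)$, where $\nu$ is the noise-to-input amplitude ratio. For white inputs this is optimal up to the logarithm.
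\end{abstract}

\section{Introduction}\label{sec1}

Subspace identification methods (SIMs) descend from the realization algorithm of Ho and Kalman \cite{HoKalman}. Most of them estimate a multi-step predictor, reduce its rank by a singular value decomposition (SVD) and read a state-space model from the factors. The classical variants differ mainly in the weights placed around the predictor before the SVD \cite{Unifying}. For a fixed stationary experiment, the influence of these weights on the asymptotic variance has been studied in \cite{JanssonWahlberg,BauerLjung,Gustafsson}. In that theory a weight changes the constant in front of $1/\sqrt N$.

Finite sample upper bounds are now available for the Ho-Kalman algorithm \cite{OymakOzay}, for a SIM without inputs \cite{TsiamisPappas}, and for an ARX model followed by Ho-Kalman \cite{Lale}, a scheme that goes back to \cite{OKID}. He, Ziemann, Rojas and Hjalmarsson \cite{He24} treat the bank of ARX models of PARSIM \cite{Qin}, with identity weights and a shift-invariance realization. For white inputs and $\rho(A)\le1$ they obtain the rate $1/\sqrt N$ up to logarithms. They note that their bound is not tight, and they leave lower bounds and the comparison of weights open. The sequel \cite{He25} gives upper bounds of the same order for stable systems and five weightings, including the identity. Upper bounds alone cannot separate these weightings.

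We look at the second variable in such bounds, the signal-to-noise ratio (SNR). In \cite{He24} it is defined as the smallest eigenvalue of the regressor covariance divided by the innovation variance. This number never exceeds $1+o(1)$, whatever the input power (Remark~\ref{rem:snr}). The bound of \cite{Lale}, which contains the minimum of the input and noise variances, saturates as well. One might suspect the proofs: classical SIMs such as MOESP \cite{Verhaegen} are exact on noise-free data, and bounds for regression on inputs alone do improve with the input power, up to a truncation term \cite{OymakOzay}. The saturation is real, however. Take
\[
x_{k+1}=ax_k+bu_k,\qquad y_k=x_k+e_k,\qquad 0<|a|<1,\quad b\ne0,
\]
with future horizon $2$. We show that the method of \cite{He24} gives $\sqrt N(\hat a-a)\Rightarrow\mathcal N(0,a^2)$ even when the noise is $N^{100}$ times weaker than the input, and that no persistently exciting open-loop input does better.

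Under the assumptions of Section~\ref{sec2}, and for $N$ above a threshold that is uniform in the input, we prove the following.
\begin{enumerate}
\item If $K\neq K_\star$, the error of the unweighted method in $(A,B,C)$ is at least of order $1/\sqrt N$ in probability, for every persistently exciting open-loop input. Here $K_\star$ is the Kalman gain that would belong to white noises of equal variance on input and output. If $K=K_\star$, the error is at most $\nu/\sqrt N+1/N$ up to logarithms (Theorem~\ref{thm:floor}).
\item For a simple real pole, which may be $\pm1$, we compute the limit of the largest probability, over all these inputs, of an error below $\eta/\sqrt N$ (Theorem~\ref{thm:pole}).
\item The lower bound also holds for an ARX model followed by Ho-Kalman with a fixed number of block rows (Theorem~\ref{thm:hk}). If $A$ has distinct eigenvalues, deterministic weights with bounded condition numbers cannot avoid it for two Kalman gains at once (Theorem~\ref{thm:weights}).
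\item With the data-dependent weight of \cite{Qin}, the error is $\bO(\nu\log N/\sqrt N)$ for all these inputs. For white inputs, no estimator improves on this by more than the logarithm in the minimax sense (Theorem~\ref{thm:upper}).
\end{enumerate}
We are not aware of an earlier lower bound for a SIM that is uniform over the input. The proof perturbs the noise by a statistically undetectable amount and shows that the estimate moves. This principle underlies H\'ajek's convolution theorem \cite{Hajek}, and we use it in a coupling form close to that of Chatterjee \cite{Chatterjee}. Filtering by the characteristic polynomial to transfer excitation is also classical; see \cite{GreenMoore} and compare \cite{Willems}. The new steps are a formula for the displacement of the ARX bank that does not depend on the input, and the identification of $K_\star$.

Section~\ref{sec2} sets up the problem. Section~\ref{sec3} studies the individual ARX models, Section~\ref{sec4} proves the bounds for the realization, and Section~\ref{sec5} discusses what remains open.

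\textit{Notations:} We write $\norm{X}$, $\norm{X}_F$, $X^\dagger$, $\rho(X)$ and $\sigma_n(X)$ for the spectral norm, Frobenius norm, pseudo-inverse, spectral radius and $n$-th singular value. The operator $\col$ stacks blocks vertically. The projector onto the row space of $X$ is $\Pi_X=X^\dagger X$, and $\Pi_X^\perp=I-\Pi_X$. The variable $g$ is standard normal. The relation $X=\bO(a)$ means $\norm X\le ca$, and $X=\tO(a)$ means $\norm X\le c(\log N)^ca$. All statements are for $N\ge N_0$. The constants $c$ and $N_0$ may depend on $(A,B,C,K)$, on $f,\beta,\nu_0$ below, and on objects declared fixed. \emph{They never depend on $N$, on the input, on $\nu$ or on $\sigma_e$.}

\section{Preliminaries}\label{sec2}

\subsection{Model and Assumptions}

We observe $u_k\in\mathbb R^{n_u}$ and $y_k\in\mathbb R^{n_y}$ for $1\le k\le\bar N=N+p+f-1$, where
\begin{equation}\label{eq:sys}
x_{k+1}=Ax_k+Bu_k+Ke_k,\qquad y_k=Cx_k+e_k,\qquad x_1=0\in\mathbb R^n .
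\end{equation}
Put $A_c=A-KC$ and $B_c=[K\ \ B]$, and let $e_k=0$ for $k\le0$. The following two assumptions are in force throughout.

\begin{assumption}\label{as:sys}
We have $\rho(A)\le1$ and $\rho(A_c)<1$. The pair $(A,B)$ is controllable, $(A,C)$ is observable, and $n$ is known. The innovations $e_k$, $k\ge1$, are i.i.d.\ $\mathcal N(0,\sigma_e^2I)$ with $\sigma_e>0$.
\end{assumption}

\begin{assumption}\label{as:hor}
The future horizon $f\ge n+1$ is fixed. The past horizon is $p=\lceil\beta\log N\rceil$, where $\beta>0$ is fixed and $\bar\rho:=e^{-1/\beta}>\rho(A_c)$.
\end{assumption}

Thus $A_c^j=\bO(\bar\rho^{\,j})$ and $\bar\rho^{\,p}\le1/N$. In \cite{He24} only $(A,[B\ K])$ is assumed controllable. We need $(A,B)$ controllable because the question is whether a strong input helps.

\begin{definition}\label{def:input}
For $\nu>0$, let $\mathcal U_N(\nu)$ be the set of deterministic sequences $u_1,\dots,u_{\bar N}$ whose block Hankel matrix $\mathsf U$, with $p+f+n$ block rows and $N-n$ columns, satisfies $\mathsf U\mathsf U^\top\succcurlyeq N\sigma_e^2\nu^{-2}I$.
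\end{definition}

We fix $\nu_0>0$ and always take $u\in\mathcal U_N(\nu)$ with $\nu\le\nu_0$. The input need not be stationary, and there is no upper bound on its size. Random inputs independent of $e$ are covered by conditioning. In particular, the i.i.d.\ $\mathcal N(0,\sigma_u^2I)$ input of \cite{He24} lies in $\mathcal U_N(2\sigma_e/\sigma_u)$ with probability at least $1-1/N$, by \eqref{eq:cov} below applied to $u/\sigma_u$.

\subsection{A Recap of the Algorithm}

For an integer $j$, let $\by_j=[y_{p+1+j}\ \cdots\ y_{p+N+j}]$, and define $\bu_j,\be_j,\bx_j$ in the same way. For $1\le i\le f$ set
\begin{gather*}
Z=\col(\by_{-1},\bu_{-1},\dots,\by_{-p},\bu_{-p}),\qquad U_i=\col(\bu_0,\dots,\bu_{i-1}),\qquad Z_i=\col(Z,U_i),\\
E_-=\col(\be_{-1},\dots,\be_{-p}),\qquad E_i=\col(\be_0,\dots,\be_{i-1}).
\end{gather*}
The rows of $Z$ are a permutation of those used in \cite{He24}. By \eqref{eq:sys},
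\begin{equation}\label{eq:ext}
\by_{i-1}=CA^{i-1}\bx_0+G_{fi}U_i+H_{fi}E_i,\qquad \bx_0=LZ+A_c^p\bx_{-p},
\end{equation}
where
\[
G_{fi}=[CA^{i-2}B\ \cdots\ CB\ \ 0],\quad H_{fi}=[CA^{i-2}K\ \cdots\ CK\ \ I],\quad L=[B_c\ \ A_cB_c\ \cdots\ A_c^{p-1}B_c].
\]
Let $H_f$ be the invertible block triangular matrix with block rows $[H_{fi}\ \ 0]$. Let $\Gamma=\col(C,CA,\dots,CA^{f-1})$ and $M=\Gamma L$.

PARSIM computes $\hat\theta_i=\by_{i-1}Z_i^\dagger$ and stacks the parts of $\hat\theta_1,\dots,\hat\theta_f$ that multiply $Z$ into an estimate $\hat M$. Given invertible weights, let $\hat U\hat\Lambda\hat V^\top$ be the rank-$n$ truncated SVD of $W_1\hat MW_2$. Put $\hat\Gamma=W_1^{-1}\hat U\hat\Lambda^{1/2}$ and $\hat L=\hat\Lambda^{1/2}\hat V^\top W_2^{-1}$. The realization of \cite{He24} is
\begin{equation}\label{eq:real}
\hat A=(\uI\hat\Gamma)^\dagger\oI\hat\Gamma,\qquad \hat C=\text{first block row of }\hat\Gamma,\qquad \hat K=\hat LJ_y,\qquad\hat B=\hat LJ_u .
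\end{equation}
Here $\uI$ deletes the last block row, $\oI$ deletes the first, and $J_y,J_u$ select the columns that multiply $\by_{-1}$ and $\bu_{-1}$. The \emph{unweighted method}, which is the one analyzed in \cite{He24}, has $W_1=I$ and $W_2=I$.

\subsection{Problem and Roadmap}

We measure the error in the most favorable basis:
\begin{equation}\label{eq:err}
\err=\inf_{T\text{ invertible}}\max\big\{\norm{T^{-1}\hat AT-A},\ \norm{T^{-1}\hat B-B},\ \norm{\hat CT-C}\big\}.
\end{equation}
The gain $K$ is left out, since it describes the noise and a strong input is not expected to reveal it. We ask how small $\err$ can be made by the choice of $u$. The answer involves
\begin{equation}\label{eq:kstar}
K_\star=AP_\star C^\top(I+CP_\star C^\top)^{-1},\qquad P_\star=AP_\star A^\top+BB^\top-K_\star(I+CP_\star C^\top)K_\star^\top .
\end{equation}
Under Assumption~\ref{as:sys}, this Riccati equation has exactly one solution $P_\star\succcurlyeq0$ with $\rho(A-K_\star C)<1$ \cite{AndersonMoore}.

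The argument has two steps. Step 1 compares two experiments with the same input, whose noises differ by a filter of size $1/\sqrt N$. We show that $\hat M$ moves by a deterministic amount, up to $\tO(1/N)$. Step 2 follows this displacement through the SVD. Unless $K=K_\star$, it changes the estimated system, although the two experiments are hard to tell apart. The estimate therefore cannot be concentrated on a scale finer than $1/\sqrt N$.

Multiplying $u$ and $e$ by a common factor does not change $\hat M$, so we take $\sigma_e=1$ in the analysis of the algorithms.

\section{Input-Uniform Analysis of each ARX Model}\label{sec3}

\subsection{Truncation Bias}

The term $A_c^p\bx_{-p}$ in \eqref{eq:ext} is not small uniformly in the input. We eliminate it by reconstructing the state from the data window, as is done in deterministic realization. For $1\le l\le p$ let
\[
\Phi_l=\big[\,0\ \cdots\ 0\ \ [I\ \ 0]\ \ {-CB_c}\ \ {-CA_cB_c}\ \cdots\ {-CA_c^{p-l-1}B_c}\,\big],
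\]
with $[I\ \ 0]$ in the $l$-th of $p$ block positions. Let $\Phi=\col(\Phi_1,\dots,\Phi_p)$ and $Q=\col(CA_c^{p-1},\dots,CA_c,C)$. Since $A_c$ is stable and $(A_c,C)$ is observable, $\Phi$, $Q$ and $Q^\dagger$ are $\bO(1)$, and $Q^\dagger Q=I$. The recursion $x_{k+1}=A_cx_k+Ky_k+Bu_k$ gives
\begin{equation}\label{eq:phi}
\Phi Z=E_-+Q\bx_{-p}.
\end{equation}
Put $Q_\perp=I-QQ^\dagger$, $\bar\Phi=Q_\perp\Phi$ and $\bar L=L+A_c^pQ^\dagger\Phi=L+\bO(1/N)$. Then
\begin{equation}\label{eq:dead}
\bar\Phi Z=Q_\perp E_-,\qquad \bx_0=\bar LZ-A_c^pQ^\dagger E_- .
\end{equation}
Hence the $i$-th ARX model is
\begin{equation}\label{eq:arx}
\by_{i-1}=\theta_iZ_i+R_i,\qquad\theta_i=[CA^{i-1}\bar L\ \ G_{fi}],\qquad R_i=H_{fi}E_i-CA^{i-1}A_c^pQ^\dagger E_- .
\end{equation}
The residual $R_i$ contains no input. These identities are algebraic, so they hold for every sequence $e$. We also note that $\Phi J_u=0$ and $\bar LJ_u=B$.

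Let $S_i=\col(\bx_{-p},\bu_{-p},\dots,\bu_{i-1})$. Running \eqref{eq:sys} across the window gives deterministic matrices $\mathcal B_i,\mathcal H_i$ for which the first of the following identities holds:
\begin{equation}\label{eq:split}
Z_i=\mathcal B_iS_i+\mathcal H_iE_-,\qquad I=\mathcal B_i\mathcal J_i+\mathcal H_i[\bar\Phi\ \ 0],\quad\mathcal J_i=\bO(1).
\end{equation}
To see the second, take any regressor vector, with past part $z$. Run the system with the inputs of this vector, the initial state $Q^\dagger\Phi z$ and the innovations $\bar\Phi z$. By \eqref{eq:phi}, the resulting past $z'$ satisfies $\Phi z'=\Phi z$. The inputs agree and $\Phi$ is unit triangular in the outputs, so $z'=z$.

\begin{remark}\label{rem:snr}
The first row of $\bar\Phi$ has norm at least $1-\bO(1/N)$. By \eqref{eq:dead}, its product with a column of $Z$ has second moment at most $\sigma_e^2$. The SNR of \cite{He24} is therefore at most $1+\bO(1/N)$ for every input.
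\end{remark}

\subsection{Persistence of Excitation}

With probability at least $1-N^{-2}$,
\begin{equation}\label{eq:cov}
\sum_{k\in\mathcal I}e_{k+j}e_k^\top=|\mathcal I|\,\mathbf 1_{\{j=0\}}I+\bO(\sqrt{N\log N})
\end{equation}
for all integer intervals $\mathcal I$ and shifts $j$ with $\mathcal I,\mathcal I+j\subset[1,\bar N]$. Indeed, each entry is a Gaussian quadratic form with spectral norm at most $1$ and squared Frobenius norm at most $\bar N$. By the Hanson-Wright inequality \cite{HW}, it deviates from its mean by more than $t$ with probability at most $2\exp(-\min\{t^2/\bar N,t\}/c)$, and there are $\bO(N^3)$ entries.

\begin{lemma}\label{lem:pe}
With probability at least $1-2N^{-2}$, \eqref{eq:cov} holds and every row vector of the form
\begin{equation}\label{eq:row}
r=\xi\bx_{-p}+\sum_{j=-p}^{f-1}(b_j\bu_j+d_j\be_j)
\end{equation}
satisfies
\begin{equation}\label{eq:pe}
(\xi,b)=\tO\Big(\frac{\nu\norm r}{\sqrt N}\Big),\qquad d=\tO\Big(\frac{\norm r}{\sqrt N}\Big),\qquad b_j=\bO\Big(\frac{\nu\norm r}{\sqrt N}\Big)\ \text{ for }j\ge-n .
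\end{equation}
On this event $S_i$ and $Z_i$ have full row rank, and $S_i^\dagger$ and $Z_i^\dagger$ are $\tO(N^{-1/2})$.
\end{lemma}

\begin{proof}
Let $\mathsf E$ be the block Hankel matrix of $e$ with the same block dimensions as $\mathsf U$. By \eqref{eq:cov}, $\mathsf E\mathsf E^\top=NI+\tO(\sqrt N)$. Each row of $\mathsf E$ is a standard Gaussian vector, and $\Pi_{\mathsf U}$ is deterministic of rank $\bO(p)$. The chi-square tail bound thus gives $\mathsf E\Pi_{\mathsf U}=\bO(p)$ with probability at least $1-N^{-2}$. For any row $r'=\pi_u\mathsf U+\pi_e\mathsf E$ we then have
\[
\norm{r'}\ge\norm{\pi_e\mathsf E\Pi_{\mathsf U}^\perp}\ge\tfrac12\sqrt N\norm{\pi_e},\qquad
\nu^{-1}\sqrt N\norm{\pi_u}\le\norm{r'}+2\sqrt N\norm{\pi_e}\le5\norm{r'} .
\]

Let $q$ be the forward shift and $\chi(q)=\det(qI-A)$. Apply $\chi(q)$ to the $N$ entries of $r$. This gives a row $r'$ of length $N-n$ with $\norm{r'}\le2^n\norm r$. Since $\chi(q)x_k=\operatorname{adj}(qI-A)(Bu_k+Ke_k)$, we have $r'=\pi_u\mathsf U+\pi_e\mathsf E$, where $\pi_u$ and $\pi_e$ list the coefficients of the polynomials
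\[
\chi(q)\Big[\sum_jb_jq^{p+j}+\xi(qI-A)^{-1}B\Big],\qquad\chi(q)\Big[\sum_jd_jq^{p+j}+\xi(qI-A)^{-1}K\Big].
\]
Both have degree less than $p+f+n$.

The roots of $\chi$ lie in the closed unit disc, so the coefficient of $q^{-n-m}$ in the expansion of $1/\chi$ at infinity has modulus at most $(m+1)^{n-1}$. The coefficient of $q^{p+f-1-m}$ in the first bracket therefore has norm at most $(m+1)^n\norm{\pi_u}$. For $0\le m<p+f+n$, these coefficients are the $b_j$ followed by $\xi B,\dots,\xi A^{n-1}B$. The $b_j$ with $j\ge-n$ correspond to $m<f+n$. Controllability now gives the first and third bounds in \eqref{eq:pe}. The second bracket gives the bound on $d$ in the same way.

The claim about $S_i$ is the case $d=0$. For a row $\omega$, \eqref{eq:pe} applied to $r=\omega Z_i$ bounds $\omega\mathcal B_i$ and $\omega\mathcal H_i$. Then \eqref{eq:split} gives $\omega=\tO(\norm{\omega Z_i}/\sqrt N)$.
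\end{proof}

\subsection{Stochastic Error}

We use the self-normalized bound of \cite[Theorem 1]{Abbasi}. Suppose that, for some filtration, the entries of a row $\varepsilon$ are adapted and conditionally $\mathcal N(0,1)$, and the columns of $X$ are predictable. For a deterministic $V\succ0$, with probability at least $1-\delta$,
\begin{equation}\label{eq:sn}
\varepsilon X^\top(V+XX^\top)^{-1}X\varepsilon^\top\le\log\det(I+V^{-1}XX^\top)+2\log(1/\delta).
\end{equation}
A suitable $V$ removes the size of the input from the right side.

\begin{lemma}\label{lem:proj}
There is an event $\Ev$ with $\PP(\Ev)\ge1-1/N$ on which the conclusions of Lemma~\ref{lem:pe} hold, and
\[
\be_j\Pi_{Z_f}=\bO(p)\quad(0\le j<f),\qquad\be_j\Pi_{S_f}=\bO(p)\quad(-p\le j<0).
\]
\end{lemma}

\begin{proof}
Let $X$ be $Z_f$ or $S_f$, and let $\varepsilon$ be a row of a corresponding $\be_j$. Each column of $X$ depends only on innovations that precede the matching entry of $\varepsilon$, so \eqref{eq:sn} applies. Write $X=X^u+X^e$, where $X^u$ is the deterministic response to $u$. On the event of Lemma~\ref{lem:pe} we have $XX^\top\succcurlyeq I$, and $\norm{X^e}\le N^c$ because $\rho(A)\le1$.

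Put $m=2N^{2c}+3$ and $V=(X^uX^{u\top}+I)/m$. Two uses of $(F+G)(F+G)^\top\preccurlyeq2FF^\top+2GG^\top$ give $V\preccurlyeq XX^\top\preccurlyeq m^2V$. The matrix $X$ has $\bO(p)$ rows, so \eqref{eq:sn} with $\delta=N^{-2}$ yields $\norm{\varepsilon\Pi_X}^2=\bO(p\log N)=\bO(p^2)$. A union bound over the $\bO(p)$ rows $\varepsilon$ finishes the proof.
\end{proof}

\begin{lemma}\label{lem:exp}
Let $\tilde\theta_i=\hat\theta_i-\theta_i$. On $\Ev$ we have $\tilde\theta_iZ_i=\bO(p)$, both $\tilde\theta_i$ and $\hat M-M$ are $\tO(N^{-1/2})$, and
\begin{equation}\label{eq:exp}
\hat M-M=\frac1NH_fE_fE_-^\top\bar\Phi+\tO\Big(\frac\nu{\sqrt N}+\frac1N\Big).
\end{equation}
\end{lemma}

\begin{proof}
By \eqref{eq:cov}, $E_-E_-^\top=NI+\tO(\sqrt N)$, so $R_i=H_{fi}E_i+\bO(N^{-1/2})$. Lemma~\ref{lem:proj} gives $\tilde\theta_iZ_i=R_i\Pi_{Z_i}=\bO(p)$. By Lemma~\ref{lem:pe}, $\tilde\theta_i\mathcal B_i=\tO(\nu/\sqrt N)$, while $\tilde\theta_i\mathcal H_i$ and $\tilde\theta_i$ are $\tO(N^{-1/2})$.

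Multiply the normal equations $\tilde\theta_iZ_iZ_i^\top=R_iZ_i^\top$ by $[\bar\Phi\ \ 0]^\top$. By \eqref{eq:dead} and \eqref{eq:split},
\[
(\tilde\theta_i\mathcal B_iS_i+\tilde\theta_i\mathcal H_iE_-)E_-^\top Q_\perp=H_{fi}E_iE_-^\top Q_\perp+\bO(1).
\]
Here $\tilde\theta_i\mathcal B_iS_i=\tilde\theta_iZ_i-\tilde\theta_i\mathcal H_iE_-=\tO(1)$. Its rows lie in the row space of $S_f$, so its product with $E_-^\top$ is $\tO(1)$ by Lemma~\ref{lem:proj}. Therefore $N\tilde\theta_i\mathcal H_iQ_\perp=H_{fi}E_iE_-^\top Q_\perp+\tO(1)$. Insert this in $\tilde\theta_i=\tilde\theta_i\mathcal B_i\mathcal J_i+\tilde\theta_i\mathcal H_iQ_\perp[\Phi\ \ 0]$, stack over $i$, and use $\bar L=L+\bO(1/N)$.
\end{proof}

\subsection{Response to a Change of Noise Color}

Let $z$ denote the unit delay. For a sequence $D=(D_m)_{m\ge1}$ of $n_y\times n_y$ matrices, put $D(z)=\sum_mD_mz^m$ and $\norm D_2^2=\sum_m\norm{D_m}_F^2$. Let $\Han(D)$ be the matrix with blocks $D_{i+l}$, $0\le i<f$, $1\le l\le p$.

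Let $\mathcal D$ be the space of real $D$ for which $D(z)$ is a polynomial divisible by $\det(I-zA)$. Such filters do not excite the modes of $A$. The space $\mathcal D$ is dense in $\ell^2$. Indeed, each entry of a sequence orthogonal to $\mathcal D$ obeys a linear recursion whose characteristic roots are the zeros of $\det(I-zA)$. These have modulus at least $1$, so the only square-summable solution is zero.

\begin{lemma}\label{lem:couple}
Fix $D\in\mathcal D$ and $h_0>0$, and let $\tau=h/\sqrt N$ with $|h|\le h_0$. Let $\hat M'$ be the estimate obtained with the same input and the noise $e'=e+\tau D(z)e$. On $\Ev$,
\begin{equation}\label{eq:shift}
\hat M'=\hat M+\tau H_f\Han(D)\Phi+\tO(1/N).
\end{equation}
\end{lemma}

\begin{proof}
Primes refer to the second experiment. We have $y'-y=\tau\,[I+zC(I-zA)^{-1}K]D(z)e$, and this filter is a fixed polynomial without constant term. Each block of $\delta Z=Z_i'-Z_i$ is therefore $\tau$ times a bounded combination of $\bO(1)$ matrices $\be_{-l}$ with $l\ge1$. By \eqref{eq:cov},
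\begin{equation}\label{eq:dz}
\delta Z=\tO(1),\qquad E_i\,\delta Z^\top=\tO(1).
\end{equation}
In particular, $Z_i'$ has full row rank and $Z_i'^\dagger=\tO(N^{-1/2})$.

For $0\le j<f$,
\[
\be_j'=\be_j+\tau\sum_{m=1}^jD_m\be_{j-m}+\tau\sum_{l\ge1}D_{j+l}\be_{-l}.
\]
Only $\bO(1)$ leading block columns of $\Han(D)$ are nonzero, so $\Han(D)Q=\bO(1/N)$. By \eqref{eq:dead}, it follows that $\Han(D)E_-=\Han(D)\bar\Phi Z+\bO(N^{-1/2})$. Let $\vartheta_i$ be the $i$-th block row of $H_f\Han(D)\bar\Phi$, padded with zeros for $U_i$. Then \eqref{eq:arx} gives
\[
R_i'=R_i+\tau F_i+\tau\vartheta_iZ_i+\bO(N^{-1/2}),
\]
where $F_i$ is a fixed combination of $\be_0,\dots,\be_{f-1}$.

Put $X=(R_i+\tau F_i)\Pi_{Z_i}^\perp$. We have $R_i\Pi_{Z_i}=\tilde\theta_iZ_i$. Both $\tau F_i\Pi_{Z_i}$ and $(\tilde\theta_i+\tau\vartheta_i)\delta Z$ are $\tO(N^{-1/2})$. Hence
\[
R_i'=(\tilde\theta_i+\tau\vartheta_i)Z_i'+X+\tO(N^{-1/2}).
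\]
Multiply by $Z_i'^\dagger$, and use $\hat\theta_i'-\theta_i=R_i'Z_i'^\dagger$ and $XZ_i^\top=0$:
\[
\hat\theta_i'-\hat\theta_i-\tau\vartheta_i=X\,\delta Z^\top(Z_i'Z_i'^\top)^{-1}+\tO(1/N).
\]
Since $X=H_{fi}E_i+\tO(1)$, \eqref{eq:dz} shows that the right side is $\tO(1/N)$. Finally, $\Han(D)\bar\Phi=\Han(D)\Phi+\bO(1/N)$.
\end{proof}

\section{Limits of the Realization}\label{sec4}

\subsection{Overall Lower Bound}

We first turn \eqref{eq:shift} into a bound on the concentration of a statistic of the ARX bank.

\begin{lemma}\label{lem:anti}
Fix $\mu>0$ and $D\in\mathcal D$ with $\norm D_2=1$. Let $\ell$ be a deterministic real linear functional with $\ell(X)=\bO(\norm X)$ and $|\ell(H_f\Han(D)\Phi)|\ge\mu$. Let $\zeta$ be a random variable with $\zeta=\ell(\hat M-M)+\tO(1/N)$ on $\Ev$. Then
\begin{equation}\label{eq:anti}
\PP\big(|\zeta|\le\eta/\sqrt N\big)\le\eta/\mu+\tO(N^{-1/2})\qquad\text{for all }\eta>0 .
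\end{equation}
For fixed $\eta$, the left side is also at most $\PP(\mu|g|\le\eta)+o(1)$, uniformly in $u$.
\end{lemma}

\begin{proof}
After changing the sign of $D$ if necessary, $\ell(H_f\Han(D)\Phi)\ge\mu$. On $\Ev$, the inequality $|\zeta|\le\eta/\sqrt N$ places $\ell(\hat M)$ in a deterministic interval $[t_-,t_+]$ of length $2\eta/\sqrt N+\tO(1/N)$. By Lemma~\ref{lem:couple}, there is $r_N=\tO(N^{-1/2})$ with the following property. If $(2\eta+r_N)/\mu\le h\le h_0$, then on $\Ev$ the inequality $\ell(\hat M')\le t_+$ implies $\ell(\hat M)<t_-$. For such $h$,
\[
\PP\big(|\zeta|\le\eta/\sqrt N\big)\le\PP(\ell(\hat M)\le t_+)-\PP(\ell(\hat M')\le t_+)+2/N\le d_{\rm TV}(e,e')+2/N,
\]
because $\hat M'$ is the same function of $e'$ as $\hat M$ is of $e$. The total variation distance $d_{\rm TV}(e,e')$ between the two noise laws does not involve $u$.

In stacked form, $e'=(I+\tau\mathsf D)e$, where $\mathsf D$ is strictly lower triangular and $\norm{\mathsf D}_F^2\le\bar N$. The Kullback-Leibler divergence of the law of $e'$ from that of $e$ is $\tau^2\norm{\mathsf D}_F^2/2$. Pinsker's inequality gives $d_{\rm TV}(e,e')\le(h/2)\sqrt{\bar N/N}$. For \eqref{eq:anti} we may assume $\eta\le\mu$, and we take $h_0=3$ and $h=(2\eta+r_N)/\mu$.

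For the last claim, fix $h>2\eta/\mu$. Since $\det(I+\tau\mathsf D)=1$,
\[
d_{\rm TV}(e,e')=\mathbb E\,\big(1-\exp(-\Lambda_N)\big)_+,\qquad\Lambda_N=\tau e^\top\mathsf De+\tfrac12\tau^2\norm{\mathsf De}^2 .
\]
The central limit theorem and the law of large numbers for finitely dependent sequences give $\Lambda_N\Rightarrow\mathcal N(h^2/2,h^2)$. Hence $d_{\rm TV}(e,e')$ converges to the distance between $\mathcal N(0,1)$ and $\mathcal N(h,1)$, which is $\PP(|g|\le h/2)$. Let $h\downarrow2\eta/\mu$.
\end{proof}

\subsection{Sensitivity of the SVD Step}

A check accent denotes an estimate after a change of basis $\check\Gamma=\hat\Gamma T$. If $\delta\Gamma=\check\Gamma-\Gamma$ is small, then $\uI\check\Gamma$ has full column rank, $\check C-C$ is the first block row of $\delta\Gamma$, and \eqref{eq:real} gives
\begin{equation}\label{eq:pert}
\check A-A=(\uI\check\Gamma)^\dagger(\oI\,\delta\Gamma-\uI\,\delta\Gamma A),\qquad\check B-B=\check\Gamma^\dagger(\hat MJ_u-\Gamma B-\delta\Gamma B).
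\end{equation}
The formula for $\check B$ requires $W_1=I$, in which case $\hat L=\hat\Gamma^\dagger\hat M$.

We use Wedin's theorem \cite{Wedin} in the following form. If $X$ has rank $n$ and $\norm F\le\sigma_n(X)/2$, then the projectors onto the leading $n$-dimensional left singular subspaces of $X$ and $X+F$ differ by at most $2\norm F/\sigma_n(X)$. The same holds on the right.

Define $P$ and $\Xi$ by
\begin{equation}\label{eq:P}
P=A_cPA_c^\top+KK^\top+BB^\top,\qquad\Xi=K-A_cPC^\top .
\end{equation}
The pair $(A_c,B_c)$ is controllable, so $P\succ0$. Moreover, $LL^\top=P+\bO(N^{-2})$.

\begin{lemma}\label{lem:svd}
Let $W_1,W_2$ be deterministic, with condition numbers at most a fixed $\kappa$. Put $W=W_2W_2^\top$ and $L^\sharp=WL^\top(LWL^\top)^{-1}$. On $\Ev$ there is a basis in which $\delta\Gamma=(\hat M-M)L^\sharp+\tO(1/N)$.
\end{lemma}

\begin{proof}
Normalize $\norm{W_1}=\norm{W_2}=1$. Then $\sigma_n(W_1MW_2)$ is bounded away from zero. By Wedin's theorem, $\hat V\hat V^\top$ is within $\tO(N^{-1/2})$ of the projector onto the range of $W_2^\top L^\top$. Put $\hat W=W_2\hat V\hat V^\top W_2^\top$ and $\hat L^\sharp=\hat WL^\top(L\hat WL^\top)^{-1}$. Then $\hat L^\sharp=L^\sharp+\tO(N^{-1/2})$ and $L\hat L^\sharp=I$. The matrix $\hat M\hat L^\sharp=\Gamma+(\hat M-M)\hat L^\sharp$ has rank $n$. Its columns lie in the range of $\hat MW_2\hat V$, which is that of $\hat\Gamma$. We take this matrix as $\check\Gamma$.
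\end{proof}

For the unweighted method, $L^\sharp=L^\dagger$. By \eqref{eq:shift}, a change of noise color then reaches $\check\Gamma$ through $\Phi L^\top$.

\begin{lemma}\label{lem:gain}
For $1\le l\le p$,
\begin{equation}\label{eq:PhiL}
\Phi_lL^\top=\Xi^\top(A_c^\top)^{l-1}+CA_c^{p-l}P(A_c^\top)^p .
\end{equation}
Moreover, $\Xi=0$ if and only if $K=K_\star$.
\end{lemma}

\begin{proof}
Block multiplication gives $\Phi_lL^\top=K^\top(A_c^\top)^{l-1}-CP_{p-l}(A_c^\top)^l$, where
\[
P_m=\sum_{j=0}^{m-1}A_c^jB_cB_c^\top(A_c^\top)^j=P-A_c^mP(A_c^\top)^m .
\]
This proves \eqref{eq:PhiL}. Next, $\Xi=K(I+CPC^\top)-APC^\top$. If $\Xi=0$, substituting this relation in \eqref{eq:P} shows that $(P,K)$ solves \eqref{eq:kstar}. As $A_c$ is stable, $K=K_\star$. Conversely, if $K=K_\star$, then $P_\star$ solves the Lyapunov equation \eqref{eq:P}. Hence $P=P_\star$ and $\Xi=0$.
\end{proof}

For a left eigenvector $w$, with $w^\top A=\lambda w^\top$, and a vector $v\in\mathbb C^n$, define
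\begin{equation}\label{eq:ag}
\begin{gathered}
\alpha^\top=[\alpha_0^\top\ \cdots\ \alpha_{f-1}^\top]=w^\top(\uI\Gamma)^\dagger(\oI-\lambda\uI)H_f,\\
\gamma_l(v)=\Xi^\top(A_c^\top)^{l-1}P^{-1}v\quad(l\ge1),\qquad\Psi_m=\sum_{i+l=m}\alpha_i\gamma_l(v)^\top .
\end{gathered}
\end{equation}
In matrix products, $\gamma(v)$ stands for $\col(\gamma_1(v),\dots,\gamma_p(v))$. We record three facts.

\begin{itemize}
\item[(F1)] $\alpha\ne0$, because the last nonzero block of $w^\top(\uI\Gamma)^\dagger$ reappears one position later after multiplication by $\oI-\lambda\uI$, and $H_f$ is invertible. Since $\Psi(z)=\alpha(z)\gamma(z)^\top$ is a product of power series, $\Psi=0$ only if every $\gamma_l(v)$ vanishes.
\item[(F2)] For fixed $D\in\mathcal D$, \eqref{eq:PhiL} gives $\Han(D)\Phi L^\dagger v=\Han(D)\gamma(v)+\bO(1/N)$. Also $\alpha^\top\Han(D)\gamma(v)=\sum_m\tr(\Psi_m^\top D_m)=:\langle\Psi,D\rangle$.
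\item[(F3)] $\bar\Phi L^\dagger v=\gamma(v)+\tO(1/N)$. Indeed, $Q_\perp$ annihilates the stacked last terms of \eqref{eq:PhiL}, and $Q^\top\gamma(v)=\bO(p\bar\rho^{\,p})$.
\end{itemize}

\subsection{Bounds on Poles and System Matrices}

\begin{theorem}\label{thm:pole}
Consider the unweighted method under Assumptions~\ref{as:sys} and~\ref{as:hor}. Let $\lambda$ be a simple real eigenvalue of $A$, with real left and right eigenvectors $w,v$ such that $w^\top v=1$. Let $s=\norm\Psi_2$, and let $\hat\lambda$ be an eigenvalue of $\hat A$ nearest to $\lambda$. For every $\eta>0$,
\begin{equation}\label{eq:exact}
\lim_{N\to\infty}\ \sup_{u\in\mathcal U_N(\nu_0)}\PP\big(|\hat\lambda-\lambda|\le\eta/\sqrt N\big)=\PP(s|g|\le\eta).
\end{equation}
Moreover, for any $\epsilon>0$, $\sqrt N(\hat\lambda-\lambda)\Rightarrow\mathcal N(0,s^2)$ along every sequence of inputs in $\mathcal U_N(N^{-\epsilon})$.
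\end{theorem}

\begin{proof}
On $\Ev$, first-order perturbation of a simple eigenvalue, \eqref{eq:pert} and Lemma~\ref{lem:svd} give
\[
\hat\lambda-\lambda=w^\top(\check A-A)v+\tO(1/N)=\ell(\hat M-M)+\tO(1/N),\qquad\ell(X)=\alpha^\top H_f^{-1}XL^\dagger v .
\]
By (F2), $\ell(H_f\Han(D)\Phi)=\langle\Psi,D\rangle+\bO(1/N)$. If $0<\mu<s$, density provides $D\in\mathcal D$ with $\norm D_2=1$ and $\langle\Psi,D\rangle>\mu$. Apply Lemma~\ref{lem:anti} and let $\mu\uparrow s$. This bounds the limit superior in \eqref{eq:exact} by the right side. For $s=0$ that bound is trivial.

Now let $\nu=N^{-\epsilon}$. By \eqref{eq:exp} and (F3), on $\Ev$,
\[
\sqrt N(\hat\lambda-\lambda)=\sum_{i=0}^{f-1}\sum_{l=1}^p\alpha_i^\top\frac{\be_i\be_{-l}^\top}{\sqrt N}\gamma_l(v)+o(1).
\]
Every entry of $\be_i\be_{-l}^\top/\sqrt N$ has second moment $1$. The terms with $l>l_0$ therefore contribute $\bO(\bar\rho^{\,l_0})$ in $L^2$. By the central limit theorem for finitely dependent sequences, the matrices with $l\le l_0$ converge jointly to $G_{i+l}$, where $G_1,G_2,\dots$ are independent with i.i.d.\ standard normal entries. Letting $l_0\to\infty$ gives the limit $\langle\Psi,G\rangle\sim\mathcal N(0,s^2)$. These inputs lie in $\mathcal U_N(\nu_0)$ for large $N$, which completes the proof of \eqref{eq:exact}.
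\end{proof}

The next result needs no condition on the multiplicity of the eigenvalues.

\begin{theorem}\label{thm:floor}
Consider the unweighted method under Assumptions~\ref{as:sys} and~\ref{as:hor}.
\begin{enumerate}
\item If $K\ne K_\star$, there are $c$ and $N_0$ such that, for all $N\ge N_0$, $u\in\mathcal U_N(\nu_0)$ and $\eta>0$,
\begin{equation}\label{eq:floor}
\PP\Big(\err\le\frac\eta{\sqrt N}\Big)\le c\,\eta+\frac{c(\log N)^c}{\sqrt N}.
\end{equation}
\item If $K=K_\star$, then for $N\ge N_0$, $\nu\le\nu_0$ and $u\in\mathcal U_N(\nu)$, we have $\err=\tO(\nu/\sqrt N+1/N)$ with probability at least $1-1/N$.
\end{enumerate}
\end{theorem}

\begin{proof}
1) We first remove the infimum in \eqref{eq:err}. Let $Y$ be a fixed real matrix that commutes with $A$, and put $\zeta=\tr((\check A-A)Y)$ on $\Ev$. Suppose that $\Ev$ occurs and $\err\le\eta/\sqrt N$, where we may assume $\eta\le1$. For some $T$, the pair $(T^{-1}\check AT,\check CT)$ is within $2\eta/\sqrt N$ of $(A,C)$. The observability matrices of this pair and of $(\check A,\check C)$ both equal $\Gamma+\tO(N^{-1/2})$, and they differ by the right factor $T$. Hence $T=I+\tO(N^{-1/2})$, and
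\[
T^{-1}\check AT=\check A+A(T-I)-(T-I)A+\tO(1/N).
\]
The commutator has zero trace against $Y$. Thus $|\zeta|\le c\eta/\sqrt N+\tO(1/N)$.

By \eqref{eq:pert} and Lemma~\ref{lem:svd}, $\zeta=\ell_Y(\hat M-M)+\tO(1/N)$ on $\Ev$, where
\[
\ell_Y(X)=\tr\big((\uI\Gamma)^\dagger(\oI XL^\sharp-\uI XL^\sharp A)Y\big).
\]
By Lemma~\ref{lem:anti}, it suffices to find $Y$ and $D\in\mathcal D$ such that $\ell_Y(H_f\Han(D)\Phi)$ stays away from zero. A complex $Y$ will do, since its real and imaginary parts also commute with $A$.

Choose a Jordan basis of $A$. By Lemma~\ref{lem:gain}, $\Xi\ne0$, so the sequence $\gamma(v)$ is nonzero for some basis vector $v$. Let $v_1,\dots,v_r$ be its chain, with $Av_k=\lambda v_k+v_{k-1}$ and $v_0=0$. Let $w_1,\dots,w_r$ be the corresponding dual basis vectors, so that $w_r^\top A=\lambda w_r^\top$. Let $j$ be the first index with $\gamma(v_j)\ne0$. The matrix
\[
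Y=(A-\lambda I)^{r-j}\sum_{k=1}^rv_kw_k^\top=\sum_{k=1}^jv_kw_{r-j+k}^\top
\]
commutes with $A$. By (F2), $\Han(D)\Phi L^\dagger$ converges to the matrix $\Theta$ defined by $\Theta v=\Han(D)\gamma(v)$. This matrix annihilates $v_1,\dots,v_{j-1}$, so $\Theta Y=\Theta v_jw_r^\top$ and $\Theta AY=\lambda\Theta v_jw_r^\top$. Consequently $\ell_Y(H_f\Han(D)\Phi)\to\langle\Psi,D\rangle$, with $\Psi$ built from $w_r$ and $v_j$. By (F1) and density, this limit is nonzero for some $D\in\mathcal D$.

2) If $\Xi=0$, then $\bar\Phi L^\top=0$ by \eqref{eq:PhiL}. Also $\bar\Phi J_u=0$. By \eqref{eq:exp} and Lemma~\ref{lem:svd}, both $\delta\Gamma$ and $\hat MJ_u-\Gamma B$ are $\tO(\nu/\sqrt N+1/N)$ on $\Ev$. Now use \eqref{eq:pert}.
\end{proof}

\subsection{Other Realizations and Weights}

The scheme of \cite{OKID,Lale} uses a single ARX model. We consider the following unregularized version. Split the first block row of $\hat M$ into $\hat m_1,\dots,\hat m_p$, where $\hat m_j$ estimates $CA_c^{j-1}B_c$. Form $\hat{\mathcal M}=(\hat m_{i+j})$ and $\hat{\mathcal M}^+=(\hat m_{i+j+1})$, with $0\le i<f$ and $1\le j\le p-f$. Let $\hat\Gamma_c\hat L$ be the balanced factorization of the rank-$n$ truncated SVD of $\hat{\mathcal M}$. Read $\hat C$ from the first block row of $\hat\Gamma_c$ and $[\hat K\ \ \hat B]$ from the first block column of $\hat L$. Finally, put $\hat A=\hat\Gamma_c^\dagger\hat{\mathcal M}^+\hat L^\dagger+\hat K\hat C$.

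\begin{theorem}\label{thm:hk}
Part 1 of Theorem~\ref{thm:floor} holds for this estimator.
\end{theorem}

\begin{proof}
Below, $L$, $\Phi_l$ and $J_y$ are cut to $p-f$ blocks, which does not change the limit of $\Phi_lL^\dagger$. Let $\Gamma_c=\col(C,\dots,CA_c^{f-1})$. The errors $X=\hat{\mathcal M}-\Gamma_cL$ and $X^+=\hat{\mathcal M}^+-\Gamma_cA_cL$ are linear in $\hat M-M$, and they are $\tO(N^{-1/2})$ on $\Ev$. Call their block rows $X_0,\dots,X_{f-1}$ and $X_1,\dots,X_f$. The proof of Lemma~\ref{lem:svd} gives a basis in which, up to $\tO(1/N)$,
\[
\check\Gamma_c=\Gamma_c+XL^\dagger,\qquad\check L=\check\Gamma_c^\dagger\hat{\mathcal M}=L+\Gamma_c^\dagger X(I-L^\dagger L).
\]
To the same accuracy, the errors in $A_c$, $K$ and $C$ are $\Gamma_c^\dagger(X^+L^\dagger-XL^\dagger A_c)$, $\Gamma_c^\dagger(XJ_y-XL^\dagger K)$ and $X_0L^\dagger$. Thus
\begin{equation}\label{eq:hk}
\check A-A=\Gamma_c^\dagger\big(X^+L^\dagger+XJ_yC-XL^\dagger A\big)+KX_0L^\dagger+\tO(1/N).
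\end{equation}

Evaluate the linear part at the direction \eqref{eq:shift}, whose first block row is $\sum_lD_l\Phi_l$. Shifting this row by $i$ blocks gives
\[
X_i=\sum_{l\ge1}D_{i+l}\Phi_l-T_iL,\qquad T_i=\sum_{l=1}^iD_lCA_c^{i-l}.
\]
Put $\Theta_i=\sum_lD_{i+l}\Phi_lL^\dagger$. Then $X_iL^\dagger=\Theta_i-T_i$ and $X_iJ_y=D_{i+1}-T_iK$. Since $T_{i+1}=T_iA_c+D_{i+1}C$, the linear part of \eqref{eq:hk} reduces to
\[
\Gamma_c^\dagger\col(\Theta_{i+1}-\Theta_iA)_{i=0}^{f-1}+K\Theta_0 .
\]
The proof of Theorem~\ref{thm:floor} now applies with $f+1$ block rows and $\alpha^\top=w^\top\big(\Gamma_c^\dagger(\oI-\lambda\uI)+[K\ \ 0\ \cdots\ 0]\big)$. This vector is nonzero by the argument in (F1), because the added term affects only block $0$.
\end{proof}

We return to the realization \eqref{eq:real}. The weights in the next theorem may be designed with full knowledge of $(A,B,C)$, $\sigma_e$, $N$ and $u$.

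\begin{theorem}\label{thm:weights}
Let $A$ have distinct eigenvalues. Fix $\kappa\ge1$ and two gains $K_1\ne K_2$ such that both systems $(A,B,C,K_j)$ satisfy Assumptions~\ref{as:sys} and~\ref{as:hor} with the same $f$ and $\beta$. There are $c$ and $N_0$ with the following property. For all $N\ge N_0$, all $u\in\mathcal U_N(\nu_0)$ and all deterministic $W_1,W_2$ with condition numbers at most $\kappa$, at least one of the two systems satisfies \eqref{eq:floor} for all $\eta>0$.
\end{theorem}

\begin{proof}
Superscripts indicate the gain. Run the two observers from the zero state on the same data window. Their final states are given by $L^{(j)}$, and their residuals by $\Phi^{(j)}_l$. Put $\delta K=K_2-K_1$. Subtracting the two recursions gives
\[
\delta L:=L^{(2)}-L^{(1)}=\sum_{l=1}^p(A_c^{(2)})^{l-1}\delta K\,\Phi_l^{(1)}=\sum_{l=1}^p(A_c^{(1)})^{l-1}\delta K\,\Phi_l^{(2)} .
\]
Normalize $\norm W=1$. Then
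\[
\delta L\,W\delta L^\top=\sum_l(A_c^{(1)})^{l-1}\delta K\,\Phi_l^{(2)}WL^{(2)\top}-\sum_l(A_c^{(2)})^{l-1}\delta K\,\Phi_l^{(1)}WL^{(1)\top}.
\]
The left side has norm at least $\kappa^{-2}\norm{\delta K}^2$, and the $l$-th terms on the right are $\bO(\bar\rho^{\,l})$. So one of a bounded number of leading terms is bounded away from zero. We have $\Phi_lWL^\top=\Phi_lL^\sharp(LWL^\top)$, and the eigenvectors of $A$ form a basis. Hence there are positive constants $l_0,c_0,c_1$ such that, for one of the two systems and one vector $v$ of a fixed eigenbasis, the sequence $\gamma_l=\Phi_lL^\sharp v$, extended by zeros, lies in
\[
\mathcal K=\big\{\gamma:\ \textstyle\sum_l\norm{\gamma_l}^2\le c_1,\ \max_{l\le l_0}\norm{\gamma_l}\ge c_0\big\}.
\]

Let $w$ be the dual left eigenvector and $Y=vw^\top$. Then $\ell_Y(H_f\Han(D)\Phi)=\sum_{i,l}\alpha_i^\top D_{i+l}\gamma_l$. For each $D\in\mathcal D$ this expression is continuous in $\gamma$ for the product topology, in which $\mathcal K$ is compact. By the argument in (F1) and density, every $\gamma\in\mathcal K$ makes it nonzero for some $D$. Thus there are $\mu>0$ and finitely many normalized $D\in\mathcal D$ such that, for every $\gamma\in\mathcal K$, one of them gives a value whose real or imaginary part has modulus at least $\mu$. The first two paragraphs of the proof of Theorem~\ref{thm:floor} now give \eqref{eq:floor}.
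\end{proof}

A weight that depends on the measured outputs removes the floor.

\begin{theorem}\label{thm:upper}
Let Assumptions~\ref{as:sys} and~\ref{as:hor} hold, and let $N\ge N_0$.
\begin{enumerate}
\item Take $W_1=I$ and $W_2=(Z\Pi_{U_f}^\perp Z^\top)^{1/2}$. For all $\nu\le\nu_0$ and $u\in\mathcal U_N(\nu)$, with probability at least $1-1/N$,
\[
\err\le c\,\nu\log N/\sqrt N .
\]
\item Let the input be i.i.d.\ $\mathcal N(0,\sigma_u^2I)$ and independent of $e$, with $\sigma_e/\sigma_u\le\nu_0$. There are constants $c_0,c_1>0$ such that, with $\epsilon=c_0\sigma_e/(\sigma_u\sqrt N)$, every estimator has $\PP(\err>c_1\epsilon)\ge1/3$ for one of the systems $(A,B,C,K)$ and $(A,(1+\epsilon)B,C,K)$.
\end{enumerate}
\end{theorem}

\begin{proof}
1) We work on $\Ev$, where $W_2$ is invertible because $Z_f$ has full row rank. The matrix $\hat MW_2$ has the same left singular vectors as $\hat MZ\Pi_{U_f}^\perp$. Since $U_i\Pi_{U_f}^\perp=0$, Lemma~\ref{lem:exp} and \eqref{eq:dead} give
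\[
\hat MZ\Pi_{U_f}^\perp=\Gamma\bar LZ\Pi_{U_f}^\perp+\col(\tilde\theta_iZ_i)_{i=1}^f\Pi_{U_f}^\perp=\Gamma\bx_0\Pi_{U_f}^\perp+\bO(p).
\]
For a row $\omega$, the vector $\omega\bx_0\Pi_{U_f}^\perp$ has the form \eqref{eq:row}, with $b_{-k}=\omega A^{k-1}B$ for $1\le k\le n$. The last bound in \eqref{eq:pe} and controllability give $\sigma_n(\Gamma\bx_0\Pi_{U_f}^\perp)\ge\sqrt N/(c\nu)$. By Wedin's theorem, $\check\Gamma=\hat U\hat U^\top\Gamma$ satisfies $\delta\Gamma=\bO(\nu p/\sqrt N)$.

Next, write a row of $\tilde\theta_iZ_i$ in the form \eqref{eq:row} by means of \eqref{eq:split}. The past outputs do not involve $\bu_{-1}$, so $b_{-1}$ is the corresponding row of $(\hat M-\Gamma\bar L)J_u=\hat MJ_u-\Gamma B$. By \eqref{eq:pe}, it is $\bO(\nu p/\sqrt N)$. The claim follows from \eqref{eq:pert}.

2) This is the usual two-point argument. The systems share $A_c$, so their one-step predictors differ by $\epsilon\,C(qI-A_c)^{-1}Bu$. The Kullback-Leibler divergence between the two data laws is therefore $\bO(\epsilon^2N\sigma_u^2/\sigma_e^2)=\bO(c_0^2)$. For small $c_0$, their total variation distance is at most $1/3$. Choose $j<n$ with $CA^jB\ne0$. If an estimate had $\err\le c_1\epsilon$ for both systems, then $\hat C\hat A^j\hat B$ would be within $\bO(c_1\epsilon)$ of both $CA^jB$ and $(1+\epsilon)CA^jB$. This is impossible for small $c_1$. The two success events are thus disjoint, and their probabilities sum to at most $4/3$.
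\end{proof}

These theorems have the following consequences.
\begin{enumerate}
\item For $K\ne K_\star$, the rate $1/\sqrt N$ of \cite{He24} is exact for its algorithm, up to logarithms. No refinement of the analysis can multiply it by a factor that vanishes with $\sigma_e/\sigma_u$.

\item The benefit of the weight in Theorem~\ref{thm:upper} is unbounded for a fixed system with $K\ne K_\star$ and a fixed large $N$. As $\nu\to0$, the median error of the weighted method tends to zero, while that of the unweighted method stays above a multiple of $1/\sqrt N$.

\item The constant $s$ is explicit for scalar systems with $C=1$. Let $\phi(z)$ be the polynomial whose coefficients are the entries of $(\uI\Gamma)^\dagger$. Then \eqref{eq:ag} gives $\alpha(z)=(z-A_c)\phi(z)$ and $\gamma(z)=z\,\Xi P^{-1}/(1-A_cz)$. Since $(z-A_c)/(1-A_cz)$ is all-pass,
\[
s=\Big|\frac{K(1-A_c^2)}{K^2+B^2}-A_c\Big|\,\Big(\sum_{j=0}^{f-2}A^{2j}\Big)^{-1/2}.
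\]
For $K=0$ and $f=2$ we obtain $s=|A|$, as stated in Section~\ref{sec1}. For $K=0$ and any fixed $f$, we have $s\ge|A|\sqrt{1-A^2}$.

\item A unit root does not remove the floor. For $y_{k+1}=y_k+u_k+e_{k+1}$, the formula gives $s=1/(2\sqrt{f-1})$. With a white input, a first-order autoregression estimates the same pole at the rate $1/N$ \cite{Simchowitz}.
\end{enumerate}

\section{Discussion and Future Work}\label{sec5}

A long ARX model has directions that only the noise excites, and its error in these directions is of order $1/\sqrt N$ at every input power. With the realization \eqref{eq:real}, an unweighted SVD passes this error on to $(A,B,C)$ at first order, unless $K=K_\star$. The weight in Theorem~\ref{thm:upper} suppresses these directions. Three questions remain.
\begin{enumerate}
\item Growing future horizons: Our results keep $f$ fixed. In the last example $s$ decreases like $f^{-1/2}$, so a growing horizon may change the rate for poles on the unit circle.
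\item Other algorithms: Our lower bounds do not cover realization by regression on estimated states, deterministic weights with unbounded condition numbers, or closed-loop data.
\item Lower-order terms: We have not shown that the term $1/N$ at $K=K_\star$, or the logarithm in Theorem~\ref{thm:upper}, is necessary. Apart from $s$, we have not tracked the dependence of the constants on the system.
\end{enumerate}

\end{document}
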